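# On the number of stable equilibria of gradient flow dynamics for rank-one approximation with missing entries

Claude

*Autonomous unpublished manuscript*

**Abstract— For rank-one approximation of a fully observed matrix with a simple largest singular value, each invariant manifold of the gradient flow carries two stable equilibrium points, and these attract almost every trajectory. We quantify how this picture changes when entries of an $m\times n$ matrix, $2\le m\le n$, are missing. With one missing entry, the largest possible number of stable equilibrium points on each manifold is exactly $4m-6$; for the symmetric $n\times n$ problem it is $2n-2$. With $1\le k\le m/2$ missing entries, it lies between $c\,2^{ck}m$ and $6\cdot16^km$ for an absolute constant $c>0$. We also show that one missing entry destroys almost everywhere convergence for almost every matrix.**

## I. Introduction

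Low-rank models are commonly fitted by applying a gradient method to their factors. For fully observed data, the squared loss has no spurious local minima [2], [3]. In the rank-one case, Mohammadi, Razaviyayn, and Jovanović [1] obtained a complete description of the gradient flow. They partitioned the state-space into invariant manifolds and, for a simple largest singular value, found exactly two stable equilibrium points on each manifold, together with their regions of attraction. They proposed incomplete data as a direction for extending this analysis.

Positive results for incomplete data typically require randomly sampled entries of an incoherent low-rank matrix [4]. For general data, spurious local minima occur [3], [5], and even the rank-one problem is NP-hard [6]. Rey [7] conjectured that weighted low-rank approximation has at most $\min(m,n)$ local minima. This was refuted in [8] by a $3\times3$ example with unequal positive weights. Examples with exponentially many local minima appear in [9], but they omit on the order of $n^2$ entries of an $n\times n$ matrix. In terms of the number $k$ of missing entries, they give $2^{\Omega(\sqrt k)}$ minima. A $2\times2$ example with a spurious minimum at infinity is given in [10].

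In this paper, we determine what replaces the number two in [1]. For one missing entry, the maximum is $4\min(m,n)-6$, which corresponds to $2\min(m,n)-3$ locally optimal matrices. In particular, for $\min(m,n)\ge4$, Rey's bound fails even when all weights but one are equal. For $k\le\min(m,n)/2$ missing entries, the maximum is linear in $\min(m,n)$ and exponential in $k$, rather than in $\sqrt k$. These counts are worst-case over the data, which are not assumed to be incoherent or of rank one.

Section II formulates the problem and reduces it to a function of the missing entries. Sections III and IV treat one missing entry in the symmetric and general cases, and Section IV also examines regions of attraction. Section V treats several missing entries.

## II. Problem formulation

### A. Rank-one approximation with missing entries

Let $M\in\mathbb R^{m\times n}$, $2\le m\le n$, have $k$ missing entries. Let $\mathcal P$ set these entries to zero, and take $M=\mathcal P(M)$. We consider

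$$\underset{x,\,y}{\text{minimize}}\quad f(x,y):=\tfrac12\|\mathcal P(xy^T-M)\|_F^2\tag{P1}$$

and its gradient flow

$$\dot x=\mathcal P(M-xy^T)\,y,\qquad \dot y=\mathcal P(M-xy^T)^Tx.\tag{1}$$

Since $x^T\dot x=y^T\dot y$, the sets $\mathcal S_b:=\{(x,y)\mid x^Tx-y^Ty=b\}$ from [1] remain invariant.

*Definition 1:* An equilibrium point in $\mathcal S_b$ is *stable* if it is asymptotically stable for the restriction of (1) to $\mathcal S_b$.

### B. Symmetric case

For a symmetric $W=\mathcal P(W)\in\mathbb R^{n\times n}$ with a symmetric set of $k$ missing positions, we consider

$$\underset{z}{\text{minimize}}\quad f_s(z):=\tfrac14\|\mathcal P(zz^T-W)\|_F^2\tag{P2}$$

and its gradient flow

$$\dot z=\mathcal P(W-zz^T)\,z.\tag{2}$$

Here, stable means asymptotically stable in $\mathbb R^n$.

### C. Reduction to the missing entries

As in the imputation approach of [3], let $M(\theta)$ and $W(\theta)$ be obtained by filling the missing positions with values $\theta$, symmetrically in the second case. For (P1) and (P2), respectively, define

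$$h(\theta):=\sigma_1(M(\theta))^2-\|\theta\|^2,\qquad h(\theta):=\max\{\lambda_1(W(\theta)),0\}^2-\|\theta\|^2,$$

where $\sigma_1$ is the largest singular value and $\lambda_1$ is the largest eigenvalue. We call a strict local maximizer of $h$ a *peak*. Let $\mathcal B_\theta$ be the set of points in $\mathcal S_b$ for which $xy^T$ is a best rank-one approximation of $M(\theta)$.

*Lemma 1:* Every stable equilibrium point in $\mathcal S_b$ belongs to $\mathcal B_\theta$ for some peak $\theta$. For a peak $\theta$:

1) all points of $\mathcal B_\theta$ give $xy^T$ the values $\theta$ in the missing positions;
2) $\mathcal B_\theta$ contains at most two stable equilibrium points, and exactly two if $\theta\neq0$.

The analogous statements hold for (2).

*Proof:* The stable equilibrium points are exactly the strict local minimizers of $f$ on $\mathcal S_b$. Indeed, $f$ strictly decreases along nonconstant trajectories. Conversely, a polynomial has finitely many critical values, so a strict local minimizer is an isolated equilibrium in $\mathcal S_b$, with $f$ as a strict Lyapunov function.

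Let $\theta(x,y)$ list the entries of $xy^T$ in the missing positions, and put

$$F(x,y,\theta):=\tfrac12\|xy^T-M(\theta)\|_F^2=f(x,y)+\tfrac12\|\theta-\theta(x,y)\|^2.$$

Strict local minimizers of $f$ on $\mathcal S_b$ correspond to those of $F$ on $\mathcal S_b\times\mathbb R^k$. By the singular value decomposition,

$$\phi(\theta):=\min_{\mathcal S_b}F(\cdot,\cdot,\theta)=\tfrac12\big(\|M\|_F^2-h(\theta)\big).\tag{3}$$

Moreover, $\mathcal B_\theta$ is the origin, an antipodal pair, or a sphere of positive dimension centered at the origin.

Every local minimizer of $F(\cdot,\cdot,\theta)$ on $\mathcal S_b$ is global. Away from the origin this follows from [2], [3], because the rescaling $(tx,y/t)$ preserves $F$ and is transversal to $\mathcal S_b$. The origin is a local minimizer on $\mathcal S_0$ only if $M(\theta)=0$.

At a strict local minimizer $(x,y,\theta)$ of $F$, we therefore have $\mathcal B_\theta=\{\pm(x,y)\}$. For $\theta'$ near $\theta$, coercivity on $\mathcal S_b$ and symmetry give a point of $\mathcal B_{\theta'}$ near $(x,y)$. Hence $\theta$ is a peak.

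Now let $\theta$ be a peak and $(x,y)\in\mathcal B_\theta$. By (3), $(x,y,\theta)$ is a local minimizer of $F$, which proves 1). It is strict exactly when $(x,y)$ is isolated in $\mathcal B_\theta$. If $\mathcal B_\theta$ is not an antipodal pair, each coordinate $x_i$ vanishes somewhere on it, and 1) forces $\theta=0$. This proves 2).

For (2), the same argument applies with $\mathbb R^n$ in place of $\mathcal S_b$. ■

For $k=1$, we call a compact interval a *trap* if $h$ is larger at some interior point than at both endpoints. Distinct peaks lie in disjoint traps, and traps persist under small changes of the data. A differentiable $h$ with $N$ nonoverlapping traps has at least $2N-1$ critical points.

## III. Gradient flow dynamics: symmetric case

In this section one entry is missing. By symmetry it is diagonal, and we take it to be $(1,1)$. We first bound the number of peaks and then show that their locations can be prescribed.

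### A. Upper bound

An orthogonal change of the last $n-1$ coordinates gives

$$W(\theta)=\begin{bmatrix}\theta&w^T\\ w&\operatorname{diag}(d_1,\dots,d_{n-1})\end{bmatrix}.$$

If the $d_j$ are distinct and all $w_j\ne0$, the eigenvalues are the solutions of

$$\theta=\Theta(\lambda):=\lambda-\sum_{j=1}^{n-1}\frac{w_j^2}{\lambda-d_j}.\tag{4}$$

In particular, $\theta\mapsto\lambda_1(W(\theta))$ is the inverse of $\Theta$ on $(\max_jd_j,\infty)$, and its derivative lies in $(0,1)$.

*Lemma 2:* For $n\ge2$, the function $h$ has at most $n-1$ peaks.

*Proof:* Since traps persist, we may assume that (4) applies. It suffices to bound the number of critical points of $h$ by $2n-3$.

If $\lambda_1(W)\le0$, the only critical point is $\theta=0$. Otherwise, every critical point has $\lambda_1(W(\theta))>0$. It thus corresponds to a zero of $R'$ in $(\max_jd_j,\infty)$, where $R(\lambda):=\lambda^2-\Theta(\lambda)^2$.

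The rational function $R$ has $n-1$ double poles and is bounded at infinity. Hence $R'$ has at most $3(n-1)-2$ zeros. Since $R\to-\infty$ at each pole, each of the $n-2$ intervals between poles contains one of them. At most $2n-3$ remain. ■

### B. Attaining the bound

Our construction uses the Blaschke products that underlie the Bernstein–Szegő polynomials [11].

*Theorem 1:* With one missing entry and $n\ge2$, (2) has at most $2n-2$ stable equilibrium points. For any distinct positive $\theta_1,\dots,\theta_{n-1}$, there is a $W$ for which it has exactly $2n-2$. All of them are global minimizers, and they assign the values $\theta_1,\dots,\theta_{n-1}$ to the missing entry.

*Proof:* The bound follows from Lemmas 1 and 2. Choose $\zeta_j\in(0,1)$ with $\zeta_j^{-1}-\zeta_j=\theta_j$, and define

$$B(\zeta):=\zeta\prod_{j=1}^{n-1}\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad \Theta:=(\zeta^{-1}-\zeta)\,\frac{1+B^2}{1-B^2}.$$

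Since $B(1/\zeta)=1/B(\zeta)$, the function $\Theta$ is a real rational function of $\lambda=\zeta+\zeta^{-1}$. At infinity, $\Theta=\lambda+O(1/\lambda)$.

The equation $B^2=1$ can hold only on the unit circle. Write $B(e^{i\omega})=e^{i\psi(\omega)}$, where $\psi'>0$, $\psi(0)=0$, and $\psi(\pi)=n\pi$. Then

$$\lambda=2\cos\omega,\qquad\Theta=2\sin\omega\,\cot\psi(\omega).$$

Thus $\Theta$ has exactly $n-1$ finite poles. They are simple, lie in $(-2,2)$, and have residues $-4\sin^2\omega/\psi'(\omega)<0$. Consequently, $\Theta$ has the form (4) and defines a matrix $W$.

We parameterize $h$ by $\lambda=\lambda_1(W(\theta))>-2$. For $\lambda\le2$ we have $h<4$, since $\Theta(2)=2/\psi'(0)\ne0$. For $\lambda>2$ we can take $\zeta\in(0,1)$, and

$$4-h=4-\lambda^2+\Theta^2=(\zeta^{-1}-\zeta)^2\,\frac{4B^2}{(1-B^2)^2}.$$

This vanishes exactly at the $\zeta_j$, where $\Theta=\theta_j$. The global maximizers of $h$ are therefore $\theta_1,\dots,\theta_{n-1}$. Lemma 1 and the symmetric analogue of (3) complete the proof. ■

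## IV. Gradient flow dynamics: general case

In this section, the entry $(1,1)$ of $M$ is missing. The rational function in Section III is replaced by a function on a hyperelliptic curve, and the number of stable equilibrium points nearly doubles.

### A. A normal form

Let $(\theta,a^T)^T$ be the first column of $M(\theta)$, and let $M'$ contain the other columns. Then

$$M(\theta)M(\theta)^T=\begin{bmatrix}\theta^2+\beta&(\theta a+c)^T\\ \theta a+c&K\end{bmatrix},\quad\text{where}\quad M'M'^T=\begin{bmatrix}\beta&c^T\\ c&K-aa^T\end{bmatrix}.\tag{5}$$

*Lemma 3:* For any $\beta\in\mathbb R$ and $a,c,\tau\in\mathbb R^{m-1}$, there are $M\in\mathbb R^{m\times n}$ and $\gamma\in\mathbb R$ such that

$$M(\theta)M(\theta)^T-(\theta^2+\gamma)I=\begin{bmatrix}\beta&(\theta a+c)^T\\ \theta a+c&-\operatorname{diag}(\theta^2+\tau_j^2)\end{bmatrix}.\tag{6}$$

The largest eigenvalue of (6) is $h(\theta)-\gamma$.

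*Proof:* Form the last matrix in (5) with $K=-\operatorname{diag}(\tau_j^2)$. Add $\gamma I$ to make it positive semidefinite and singular. Its rank is then at most $m-1\le n-1$, so it can be written as $M'M'^T$. ■

### B. The number of stable equilibrium points

*Lemma 4:* For $M$ in an open dense set, $h$ is analytic and has at most $4m-6$ critical points.

*Proof:* Taking a Schur complement in (5) gives

$$\chi(s,\theta):=\det\big(sI-M(\theta)M(\theta)^T\big)=p(s)-2r(s)\theta-q(s)\theta^2,$$

where $p$ and $q$ are monic of degrees $m$ and $m-1$, and $\deg r\le m-2$. The polynomial $\Delta:=r^2+pq$ has degree $2m-1$ and satisfies

$$\Delta=q\chi+(q\theta+r)^2.\tag{7}$$

Assume that $\Delta$ and $q$ have simple roots. This holds outside a proper algebraic set of data. To see that the set is proper, take $a=0$ and let $M'M'^T$ be the Laplacian of a path. Then $r=0$, and the roots of $p$ and $q$ strictly interlace.

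Since $\chi_\theta=-2(q\theta+r)$, a singular point of the complex curve $\chi=0$ would give a double root of $\Delta$ by (7). The curve is therefore smooth. It is irreducible, because $\Delta$ is not a square and $p,q,r$ have no common root. The substitution $\xi=q\theta+r$ identifies it with an open subset of the compact Riemann surface $\mathcal C$ of $\xi^2=\Delta(s)$, which has genus $m-1$.

On $\mathcal C$, the function $\theta=(\xi-r)/q=p/(\xi+r)$ has one simple pole above each root of $q$. Its only other pole is at $s=\infty$, where $\theta=O(|s|^{1/2})$. Hence

$$\eta:=s-\theta^2=\frac{sq-p+2r\theta}{q}$$

is finite at $s=\infty$ and has exactly $m-1$ poles, all double. A nonzero meromorphic differential on a surface of genus $g$ has $2g-2$ more zeros than poles. Counted with multiplicity, $d\eta$ thus has

$$3(m-1)+2(m-1)-2=5m-7$$

zeros.

For real $\theta$, the eigenvalues $s_1(\theta)>\dots>s_m(\theta)$ of $M(\theta)M(\theta)^T$ are simple, and hence analytic. Indeed, at a multiple eigenvalue the adjugate vanishes, which would make the curve singular. The critical points of the functions $s_i(\theta)-\theta^2$ therefore give distinct zeros of $d\eta$.

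For $i\ge2$, interlacing gives $s_i\le\lambda_1(K)$. Thus $s_i-\theta^2$ tends to $-\infty$ in both directions and has a critical point. At most $5m-7-(m-1)=4m-6$ zeros remain for $h=s_1-\theta^2$. ■

*Theorem 2:* With one missing entry and $2\le m\le n$, each $\mathcal S_b$ contains at most $4m-6$ stable equilibrium points of (1). For a nonempty open set of matrices, equality holds for every $b$.

*Proof:* Suppose that $h$ has $N$ peaks. Persistence of traps and Lemma 4 give $2N-1\le4m-6$, so $N\le2m-3$. Lemma 1 yields the upper bound.

For the lower bound, apply Lemma 3 with $\beta=0$, $\tau_j=100^j$, $a_j=\epsilon$, and $c_j=\epsilon\tau_j$. As $\epsilon\to0$, locally uniformly in $\theta$,

$$\frac{h(\theta)-\gamma}{\epsilon^2}\;\to\;\sum_{j=1}^{m-1}\frac{(\theta+\tau_j)^2}{\theta^2+\tau_j^2}=m-1+\sum_{j=1}^{m-1}\frac{2\tau_j\theta}{\theta^2+\tau_j^2}.$$

The last sum is odd in $\theta$ and is at least $1$ at each $\tau_j$. At $\tau_j/10$ and $10\tau_j$, it is at most $4\sum_{l\ge0}10^{-2l-1}<1/2$.

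For small $\epsilon$, the $m-1$ intervals $[\tau_j/10,10\tau_j]$ and the $m-2$ intervals $[-\tau_{j+1},-\tau_j]$ are therefore traps. They remain traps for nearby matrices in the set of Lemma 4. For such matrices, each contains a nonzero peak, since $h$ has finitely many critical points. Lemma 1 gives $2(2m-3)$ stable equilibrium points. ■

### C. Regions of attraction

We next turn to the almost everywhere convergence established in [1]. Part 1) below shows that the behavior of the example in [10] is generic.

*Theorem 3:* Let one entry be missing and $2\le m\le n$.

1) For almost every $M$, each $\mathcal S_b$ contains a nonempty relatively open set of initial conditions whose trajectories tend to infinity.
2) Let $m\ge3$ and $\delta>0$, and fix a probability density for the initial condition on $\mathbb R^{m+n}$. There is an $M$ for which (P1) has a minimizer, but $f(x(t),y(t))\to\min f$ with probability less than $\delta$.

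*Proof:* Both parts use the inequality $f(x,y)\ge\phi(x_1y_1)$, which follows from (3).

1\) We have $\beta\le h\le\|M\|_F^2$. For large $|\theta|$, a Schur complement in (5) gives

$$h=\beta+(\theta a+c)^T\big((\theta^2+h)I-K\big)^{-1}(\theta a+c)=\beta+\|a\|^2+\frac{2a^Tc}{\theta}+O(\theta^{-2}).$$

For almost every $M$, $a^Tc\ne0$. Suppose that $a^Tc<0$; the other case uses $\theta\to-\infty$. Then $\phi$ approaches a limit $\phi_\infty$ from above as $\theta\to+\infty$. Choose $T$ so that $\phi>\phi_\infty$ on $[T,\infty)$ and $f$ has no critical value in $(\phi_\infty,\phi(T)]$.

The open set $\{x_1y_1>T,\ f<\phi(T)\}$ is forward invariant, and its closure contains no equilibrium point. Its trajectories thus have no limit points and tend to infinity. The set contains $\mathcal B_\theta$ for large $\theta$, because $f\le\phi(\theta)$ and $(x_1y_1-\theta)^2\le2\phi(\theta)$ on $\mathcal B_\theta$.

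2\) In Lemma 3, take $\tau_j=j$, and set $a_j=c_j=0$ for $j>2$. Choose the remaining parameters so that

$$\beta+\sum_{j=1}^2\frac{(a_j\theta+c_j)^2}{\theta^2+\tau_j^2}=-\frac{\theta^2(\theta-1)(\theta-2)}{(\theta^2+1)(\theta^2+4)}.\tag{8}$$

This is possible because the residue $(c_j+ia_j\tau_j)^2/(2i\tau_j)$ at $\theta=i\tau_j$ can be any complex number.

The left side of (8) is the Schur complement in (6), so it has the sign of $h-\gamma$. Thus $0$ is a peak, while a strictly larger global maximum is attained in $(1,2)$. In particular, (P1) has a minimizer. The set

$$\mathcal U:=\big\{|x_1y_1|<\tfrac12,\ f<\min\{\phi(-\tfrac12),\phi(\tfrac12)\}\big\}$$

is open and forward invariant, and $f\ge\phi(0)>\min f$ on it.

Interlacing in (6) gives $\sigma_1(M)>\sigma_2(M)$. Let $e:=(u_1,v_1)/\sqrt2$ be formed from the principal singular vectors of $M$. By Lemma 1, the $(1,1)$ entry of $u_1v_1^T$ is zero. The line $\mathbb Re$ is therefore invariant, and its nonzero points converge to $\pm\sqrt{2\sigma_1}\,e\in\mathcal U$.

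Write the state as $\rho e+\zeta$ with $\zeta\perp e$. The nonlinearity in (1) is cubic and preserves $\mathbb Re$. On any cone $\|\zeta\|\le L|\rho|$, we thus have

$$\dot\rho=\big(\sigma_1+O(\rho^2)\big)\rho,\qquad \tfrac{d}{dt}\|\zeta\|\le\big(\sigma_2+O(\rho^2)\big)\|\zeta\|.$$

Start from $\epsilon z_0$ with $e^Tz_0\ne0$. There is a $\rho_0>0$, independent of $\epsilon$, such that $\|\zeta\|/|\rho|$ decays exponentially until $|\rho|$ reaches $\rho_0$. The time this takes tends to infinity as $\epsilon\to0$, so the state at that time tends to $\pm\rho_0e$. By continuous dependence, the trajectory enters $\mathcal U$ for all small $\epsilon$.

Up to rescaling of time and state, this is the trajectory from $z_0$ for the data $\epsilon^{-2}M$. Since $e^Tz_0\ne0$ almost surely, the probability of reaching the minimum for these data tends to zero with $\epsilon$. ■

## V. Gradient flow dynamics: several missing entries

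In this section, we determine the growth in $k$. The upper bound follows by eliminating the fully observed coordinates. For the lower bound, we construct a quartic with exponentially many local maximizers on a sphere, and then embed many copies of it in one problem.

### A. Upper bound

*Lemma 5:* With $k\ge1$ missing entries, (2) has at most $2n\,4^k$ stable equilibrium points.

*Proof:* Let $S$ index the $p\le k$ rows that contain a missing entry, and let $R$ index the other rows. Replace $f_s$ by $f_s-v^Tz$ for a small generic $v$. Each strict local minimizer gives a nearby critical point, and all critical points are nondegenerate by Sard's theorem. Moreover, $\lambda:=z^Tz$ is not an eigenvalue of $W_{RR}$ at any of them, because $\nabla f_s$ maps spheres to null sets.

We can therefore substitute $z_R=(\lambda I-W_{RR})^{-1}(W_{RS}z_S+v_R)$ into the other critical point equations and into $\lambda=z^Tz$. Clearing denominators gives $p$ equations of bidegree at most $(3,n)$ in $(z_S,\lambda)$, and one of bidegree at most $(2,2n)$. Our critical points give isolated complex solutions. By the multihomogeneous Bézout theorem [15], their number is at most the coefficient of $s^pt$ in $(3s+nt)^p(2s+2nt)$. This coefficient is $2n\,3^p(1+p/3)\le2n\,4^k$. ■

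### B. A quartic with exponentially many maximizers

For a matrix $A$ with $k$ rows and a symmetric $Q$, consider

$$G(u):=\|Au\|_4^4+2u^TQu,\qquad\|u\|=1.\tag{9}$$

We call $u$ *regular* if it is a nondegenerate local maximizer of $G$ on the sphere and $Au\ne0$.

We count regular points for random $A$ using the Kac–Rice formula, as was done for related random functions in [13], [14]. Our choice of $Q$ makes $G$ resemble the spherical 4-spin model of [12].

We need Gordon's Gaussian min–max theorem [16], [17] in the following form. Let $X\in\mathbb R^{k\times j}$, $g\in\mathbb R^k$, and $g'\in\mathbb R^j$ have independent standard normal entries. For every closed $C\subset S^{j-1}\times\mathbb R^k$,

$$\Pr\{\exists u:(u,Xu)\in C\}\le2\Pr\{\exists(u,v)\in C:\|v-g\|\le u^Tg'\}.\tag{10}$$

For compact $C$, this is the theorem applied to $\min_{(u,v)\in C}\max_{\|w\|=1}w^T(Xu-v)$. The closed case follows by exhaustion.

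*Lemma 6:* Fix $\delta\in(0,1)$. Let $X\in\mathbb R^{k\times d}$ be standard Gaussian, let $\sigma>0$, and let $D$ be symmetric with $\|D\|_F\le\sigma$ and $\|D\|\le\delta\sigma/\sqrt d$. Put

$$Y:=\frac{X^TDX-(\operatorname{tr}D)I}{\sigma\sqrt d},\qquad T:=(2+12\delta)I-Y.$$

Then $T\succ0$ and $\det T\ge e^{d/2}/2$ with probability tending to one as $d\to\infty$, uniformly in $k$, $D$, and $\sigma$.

*Proof:* For $j\le d$ and a unit vector $u\in\mathbb R^j$, padded with zeros, write $s=\sqrt{j/d}$ and $\rho=\sqrt{1-u_j^2}$. By the Hanson–Wright inequality and Gaussian concentration, the bounds

$$g^TDg-\operatorname{tr}D\le\delta\sigma\sqrt d,\qquad\|Dg\|\le(1+\delta)\sigma,\qquad u^Tg'\le(\rho s+\delta)\sqrt d\ \ \text{for all }u$$

fail with probability exponentially small in $d$. When they hold, $\|v-g\|\le u^Tg'$ implies

$$\frac{v^TDv-\operatorname{tr}D}{\sigma\sqrt d}\le\delta+2(1+\delta)(\rho s+\delta)+\delta(1+\delta)^2<2\rho s+12\delta.$$

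Apply (10) to the pairs $(u,v)$ for which the left side is at least $2\rho s+12\delta$, and take a union bound over $j$. With probability tending to one, for all $j$ and $u$,

$$u^TTu>2-2\rho s\ge\big(1+\sqrt{1-s^2}\,\big)u_j^2.$$

The last inequality is $(\sqrt{1-t}-\rho\sqrt{1+t})^2\ge0$ with $t=\sqrt{1-s^2}$.

Hence $T\succ0$. The ratio of its $j$th and $(j-1)$st leading principal minors equals $\min\{u^TTu\mid u\in\mathbb R^j,\ u_j=1\}$, which is at least $1+\sqrt{1-j/d}$. The determinant bound follows by comparing the sum of logarithms with $\int_0^1\log(1+\sqrt{1-t})\,dt=1/2$. ■

*Lemma 7:* There is an integer $\alpha\ge2$ such that, for all large $d$, some function (9) with $A\in\mathbb R^{\alpha d\times(d+1)}$ has at least $e^{d/100}$ regular points.

*Proof:* Let $k=\alpha d$, let $A$ be standard Gaussian, and set $Q=-3A^TA$. We use the Hermite polynomials

$$H_2=y^2-1,\qquad H_3=y^3-3y,\qquad H_4=y^4-6y^2+3,$$

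whose Gaussian variances are $2$, $6$, and $24$.

Write $A=[\,y\ \ X\,]$ and $D=\operatorname{diag}H_2(y_l)$. At $u=\mathrm e_1$, the spherical gradient of $G/4$ is $X^TH_3(y)$, and the negative of its spherical Hessian is

$$\mathcal H(y,X)=\Big(\sum_lH_4(y_l)\Big)I-3\big(X^TDX-(\operatorname{tr}D)I\big).$$

Given $y$, conditioning on a zero gradient replaces $X$ by $\Pi X$, where $\Pi$ projects onto $H_3(y)^\perp$.

Let $N$ count the regular points with $H_3(Au)\ne0$. At such points the gradient is a submersion in $A$. The coarea formula and rotation invariance therefore give the Kac–Rice identity

$$\mathbb EN=|S^d|\;\mathbb E\Big[\big(2\pi\|H_3(y)\|^2\big)^{-d/2}\,\det\mathcal H(y,\Pi X)\;\mathbf 1_{\mathcal H(y,\Pi X)\succ0}\Big].\tag{11}$$

We restrict the expectation to the event $\mathcal E$ on which

$$\max_l|y_l|\le\alpha^{1/10},\quad\|H_2(y)\|^2\le2.01k,\quad\|H_3(y)\|^2\le6.03k,\quad\sum_lH_4(y_l)\ge8.52\sqrt{kd}.$$

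To estimate $\Pr(\mathcal E)$, put $t=0.356/\sqrt\alpha$. Let $\nu$ have density proportional to $(1+tH_4(y))\mathbf 1_{|y|\le\alpha^{1/10}}$ with respect to the standard normal law. As $\alpha\to\infty$, the term $tH_4$ tends to zero uniformly on this interval, and the omitted Gaussian tails are smaller than any power of $1/\alpha$. Hence

$$\mathbb E_\nu H_2^2\to2,\qquad\mathbb E_\nu H_3^2\to6,\qquad\sqrt\alpha\,\mathbb E_\nu H_4\to24(0.356)=8.544,$$

and the relative entropy of $\nu$ satisfies $\alpha\,\mathrm{KL}(\nu)\to12(0.356)^2<1.521$.

Fix a large $\alpha$. By the law of large numbers, $\nu^{\otimes k}(\mathcal E)\to1$ as $d\to\infty$. A change of measure then gives, for large $d$,

$$\Pr(\mathcal E)\ge e^{-k\,\mathrm{KL}(\nu)-o(k)}\ge e^{-1.53d}.$$

For $y\in\mathcal E$, apply Lemma 6 to $\Pi D\Pi$ with $\sigma=\sqrt{2.01k}$ and $\delta=10^{-4}$. Its hypotheses hold for large $\alpha$, since $\|D\|\le\alpha^{1/5}$. We also have $\operatorname{tr}D-\operatorname{tr}\Pi D\Pi\ge-1$ and $3\sqrt{2.01}\,(2+12\delta)<8.512$. For large $d$, it follows that $\mathcal H(y,\Pi X)\succeq3\sigma\sqrt d\,T$.

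Substituting these bounds and $|S^d|=(2\pi e/d)^{d/2}e^{o(d)}$ into (11) yields

$$\mathbb EN\ge\Big(\frac{2\pi e}{d}\cdot\frac{9\cdot2.01\,kd}{2\pi\cdot6.03\,k}\cdot e\Big)^{d/2}e^{-1.53d-o(d)}=e^{(1+\frac12\log3-1.53-o(1))d}.$$

Since $1+\frac12\log3>1.549$, some $A$ has $N\ge e^{d/100}$. ■

### C. Embedding the quartic

*Lemma 8:* Suppose that (9), with $A\in\mathbb R^{k\times\ell}$, has $N$ regular points. Let $L\ge1$ and $k+L\ell\le m\le n$, and let the first $k$ diagonal entries be missing. Then some $M\in\mathbb R^{m\times n}$ gives (1) at least $LN$ stable equilibrium points on every $\mathcal S_b$. The same count is attained by (2) in dimension $m$.

*Proof:* We first replicate the regular points and then realize them in (P2).

At a regular point, put $J:=A^T\operatorname{diag}(Au)^2A\succeq0$. The optimality conditions are $(Q+J)u=\mu u$ and $Q+3J\prec\mu I$ on $u^\perp$. Thus $Q+J-\mu I$ is negative semidefinite with kernel $\mathbb Ru$. Since $u^TJu>0$, we obtain $Q\prec\mu I$. After shifting $Q$ by a multiple of the identity, we may assume that $Q\prec0$ and that $\mu>0$ at all $N$ points.

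Let $G_s$ be the function (9) for

$$A_s=[\,sA\ \ s^2A\ \cdots\ s^LA\,],\qquad Q_s=\operatorname{diag}(s^4Q,\dots,s^{4L}Q),$$

with block variable $(u_1,\dots,u_L)$. Fix $i$, and substitute $u_j=s^{2(i-j)}\tilde u_j$ for $j>i$. Both $s^{-4i}G_s$ and the constraint become polynomials in $1/s$. At $1/s=0$, they reduce to

$$G(u_i)+2\sum_{j>i}\tilde u_j^TQ\tilde u_j,\qquad\sum_{j\le i}\|u_j\|^2=1.$$

Because $\mu>0$ and $Q\prec0$, a regular point in block $i$, with all other blocks zero, is a nondegenerate local maximizer of this limit problem. The implicit function theorem gives $LN$ distinct regular points of $G_s$ for large $s$. From now on, $A,Q,G$ denote $A_s,Q_s,G_s$.

Take $z=(w,u)$ and

$$W=\begin{bmatrix}0&\epsilon A\\ \epsilon A^T&I-\epsilon^2A^TA+\epsilon^4Q\end{bmatrix}.$$

Up to an additive constant,

$$f_s=\tfrac14(\|z\|^2-1)^2+\tfrac12\|w-\epsilon Au\|^2-\tfrac14\big(\|w\|_4^4+2\epsilon^4u^TQu\big).$$

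Use coordinates $(\rho,\omega,\hat u)$, with $\|\hat u\|=1$, in which $z$ is the positive multiple of $(\epsilon A\hat u+\epsilon^2\omega,\hat u)$ with squared norm $1+\epsilon^2\rho$. The expression above, divided by $\epsilon^4$, extends smoothly to $\epsilon=0$, where it equals

$$\tfrac14\rho^2+\tfrac12\|\omega\|^2-\tfrac14G(\hat u).$$

For small $\epsilon$, the function $f_s$ therefore has $LN$ strict local minimizers with $0\ne w=O(\epsilon)$.

By Lemma 1, these give at least $LN/2$ nonzero peaks $\theta=O(\epsilon^2)$. Near them, $W(\theta)$ is close to $\operatorname{diag}(0,I)$, so $\sigma_1(W(\theta))=\lambda_1(W(\theta))$. They are thus also peaks for (P1) with $M=W$. Padding with zero rows and columns does not change $h$, and Lemma 1 completes the proof. ■

*Theorem 4:* There is an absolute constant $c>0$ such that the following holds for $m\le n$ and $1\le k\le m/2$.

1) For every $M$ and every set of $k$ missing entries, each $\mathcal S_b$ contains at most $6\cdot16^km$ stable equilibrium points of (1).
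2) If the first $k$ diagonal entries are missing, some $M$ gives at least $c\,2^{ck}m$ stable equilibrium points on every $\mathcal S_b$.

Both bounds also hold for (2) in dimension $m$.

*Proof:* For (2), part 1) follows from Lemma 5. For (1), rotating the fully observed columns and deleting zero columns does not change $h$. We may therefore assume that $n\le m+k$ when counting peaks.

Each nonzero peak gives two strict local minimizers of $f$ on $\mathcal S_0$. By invariance of $f$ under rescaling, they are strict local minimizers of $f+\frac18(x^Tx-y^Ty)^2$ in the whole space. As in the reduction of [1], this function equals $f_s/2$ up to a constant, for

$$z=(x,y),\qquad W=\begin{bmatrix}0&2M\\2M^T&0\end{bmatrix}$$

with $2k$ missing entries. Allowing for a peak at zero, Lemmas 1 and 5 give at most $2+2(2m+k)16^k\le6\cdot16^km$ stable equilibrium points.

For part 2) and large $k$, apply Lemma 7 with $d=\lfloor k/\alpha\rfloor$, and pad $A$ with zero rows. Lemma 8 with $L=\lfloor(m-k)/(d+1)\rfloor$ gives at least

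$$\frac{m\,e^{d/100}}{4(d+1)}$$

stable equilibrium points. For the finitely many remaining $k$, take the single column $A=\mathrm e_1$ and $Q=0$. Both points of $S^0$ are regular, so Lemma 8 gives $2(m-k)\ge m$ stable equilibrium points. A sufficiently small $c$ covers both cases. ■

## VI. Concluding remarks

The description of the rank-one gradient flow in [1] does not survive the removal of a single entry. Almost everywhere convergence then fails for almost every matrix, and the sharp bound on the number of stable equilibrium points per invariant manifold becomes $4\min(m,n)-6$. For $k\le\min(m,n)/2$ missing entries, the worst-case number is polynomial in $\min(m,n)$ exactly when $k=O(\log\min(m,n))$. We have not determined the base of the exponential in Theorem 4, or the exact maximum for $k\ge2$.

## References

[1] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "On the stability of gradient flow dynamics for a rank-one matrix approximation problem," in *American Control Conference*, 2018.

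[2] P. Baldi and K. Hornik, "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, vol. 2, 1989.

[3] N. Srebro and T. Jaakkola, "Weighted low-rank approximations," in *International Conference on Machine Learning*, 2003.

[4] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," in *Advances in Neural Information Processing Systems*, 2016.

[5] K. R. Gabriel and S. Zamir, "Lower rank approximation of matrices by least squares with any choice of weights," *Technometrics*, vol. 21, 1979.

[6] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[7] W. Rey, "On weighted low-rank approximation," arXiv:1302.0360, 2013.

[8] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels, "Exact solutions in structured low-rank approximation," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

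[9] B. Yalçın, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," arXiv:2110.10279, 2021.

[10] C. Josz and X. Li, "Certifying the absence of spurious local minima at infinity," arXiv:2303.03536, 2023.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[12] A. Auffinger, G. Ben Arous, and J. Černý, "Random matrices and complexity of spin glasses," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[13] R. Ge and T. Ma, "On the optimization landscape of tensor decompositions," in *Advances in Neural Information Processing Systems*, 2017.

[14] A. Maillard, G. Ben Arous, and G. Biroli, "Landscape complexity for the empirical risk of generalized linear models," in *Mathematical and Scientific Machine Learning*, 2020.

[15] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects m-homogeneous structures," *Appl. Math. Comput.*, vol. 24, 1987.

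[16] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[17] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, vol. 49, 2021.
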